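# Sharp Spectrum-Adaptive Generalization Bounds for Deep Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakai and Imaizumi (2026) bounded the generalization gap of a deep Transformer by Schatten quantities of its weights, with indices chosen after training. Every positive index in their bound costs a factor exponential in the depth, even when all spectral norms equal one. We prove a post hoc bound for the same model that implies theirs up to logarithms and depends only on products of adjacent weight matrices. If the value and feedforward maps are together nonexpansive, then for every fixed query-key radius the gap is $\tilde O\big(\sqrt{N(1+\sum_\ell\|M_{\ell-1}V_\ell\|_F^2)/n}\big)$. Here $N$ is the hidden dimension, $n$ is the sample size, and $M_\ell,V_\ell$ are the feedforward and value matrices. At unit value and feedforward radii, we determine the worst-case gap over Lipschitz activations, up to logarithms, for every singular-value profile with logarithmically many unit entries. For expansive maps, we find the exact threshold above which attention increases the exponential rate in depth.

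## 1 Introduction

A generalization bound for a trained Transformer should identify which parts of the weights matter statistically. Edelman et al. (2022) and Trauger and Tewari (2024) gave bounds in terms of mixed matrix norms. Sakai and Imaizumi (2026) replaced these norms by singular values. For depth $L$, hidden dimension $N$ and sample size $n$, the leading term of their main theorem is $\tilde O(\mathfrak B/\sqrt n)$, where

$$
\mathfrak B=\sum_W\ \inf_{p\in[0,2]}\big(\|W\|_{\mathrm s,p}^p\big)^{\frac1{p+2}}(C^LL)^{\frac p{p+2}}N^{\frac{p+1}{p+2}}.\tag{1.1}
$$

The sum runs over all $3L$ weight matrices, and $\|W\|_{\mathrm s,p}^p=\sum_j\sigma_j(W)^p$. The base is $C=\max\{1,\rho(1+4\kappa)\}$. Here $\kappa$ bounds the query-key spectral norm, and $\rho$ bounds the product of the value norm, the feedforward norm and the Lipschitz constant of the activation.

Two features limit the adaptivity of (1.1). First, once $C^L\sigma_N(W)\ge1$, the summand of $W$ is at least $N$ for every $p$. With unit norms we have $C=5$, so polynomial spectral decay stops helping at depth $O(\log N)$. Second, the least compressible matrices dominate the sum. Low-rank attention weights give little benefit if the feedforward weights have full rank.

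In this paper, we address both limitations and prove lower bounds on what remains. Table 1 shows three special cases.

**Table 1.** The factor $B$ in bounds $\tilde O(B/\sqrt n)$ when all spectral radii equal one. The first row uses the fixed-index bound of Sakai and Imaizumi, which is better in $L$ than (1.1). The middle column assumes $5^L\ge N$.

| | $\Vert W\Vert_{\mathrm s,p}^p\le S$ for all $W$ | $\sigma_j(W)=1/j$ for all $W$ | only the value matrices have rank $\le r$ |
|---|---|---|---|
| Sakai and Imaizumi | $\min\{S^{\frac1{p+2}}5^{\frac{Lp}{p+2}}L^{\frac{3p+2}{2p+4}}N^{\frac{p+1}{p+2}},\ N\sqrt L\}$ | $N\sqrt L$ | $N\sqrt L$ |
| Theorem 3.1 | $\sqrt{SLN}$ | $\sqrt{LN}$ | $\sqrt{rLN}$ |

Our contributions are the following.

- We prove a post hoc bound for arbitrary layerwise radii (Theorems 3.1 and D.1). Up to logarithms, it implies (1.1) with the query-key and value terms of all layers but the first deleted (Proposition D.3).
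- For $\rho\le1$ and every fixed $\kappa$, the bound has no exponential factor in $L$ and does not involve the query-key spectra.
- We prove a lower bound for each singular-value profile and every $n\ge N$. At unit value and feedforward radii, it matches the upper bound up to logarithms (Theorem 3.2).
- For $\rho\ge1$, the optimal base is exactly $\rho$ if $\rho\tanh\kappa<1$. If $\rho\tanh\kappa>1$, it is strictly larger, and we determine it within a factor $1+\sqrt2$ (Theorem 3.3).

The proof builds on two known ideas. Attention without skip connections draws tokens together (Dong et al., 2021). Compression errors in a feedforward network can be charged to the squared norm lost in each layer (Shamir, 2026). Appendix A discusses these and other sources.

## 2 Preliminaries

### 2.1 Notation

Tokens are row vectors, and $z_t$ is the $t$-th row of $Z$. We write

$$
\|Z\|=\max_t\|z_t\|_2,\qquad \operatorname{spr}(Z)=\tfrac12\max_{s,t}\|z_s-z_t\|_2
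$$

for the $2\to\infty$ norm and the *spread*. The spectral, Frobenius and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$. Singular values are in nonincreasing order, and $\|W\|_{\mathrm s,0}^0=\operatorname{rank}W$. The symbol $\lesssim$ hides a universal constant.

### 2.2 Transformers

We use the model of Sakai and Imaizumi. Let $\Pi$ project each row onto the unit ball, and let $\operatorname{Att}(Z;Q)=\operatorname{SoftMax}(ZQZ^\top)Z$ with a rowwise softmax. Block $\ell\in[L]$ maps $Z\in\mathbb R^{T\times N}$ to

$$
\Pi\Big(\phi\big(\Pi(\operatorname{Att}(Z;Q_\ell)V_\ell)\big)M_\ell\Big),
$$

where $\phi:\mathbb R^N\to\mathbb R^N$ acts on each row. The output $f_W(X)$ is the CLS row of the last block times a column vector $w$. The class $\mathcal F$ consists of all $f_W$ whose weights satisfy

$$
\|Q_\ell\|_2\le\kappa_\ell,\qquad\|V_\ell\|_2\le v_\ell,\qquad\|M_\ell\|_2\le m_\ell,\qquad\|w\|_2\le1,
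$$

where the matrices are $N\times N$ and the radii are fixed and positive.

**Products of adjacent weights.** Put $M_0=I$, $Q_{L+1}=0$, $V_{L+1}=w$, $\kappa_{L+1}=0$ and $m_0=v_0=v_{L+1}=1$. For $\ell\in[L+1]$, define

$$
B_\ell=M_{\ell-1}V_\ell,\qquad A_\ell=M_{\ell-1}Q_\ell M_{\ell-1}^\top .
$$

Define also $G_\ell=M_{\ell-1}M_{\ell-1}^\top$ if $m_{\ell-1}\min\{1,v_{\ell-1}\}>1$, and $G_\ell=0$ otherwise. In the second case, the projection that follows $M_{\ell-1}$ is never active.

### 2.3 Generalization gap

For a loss $\mathcal L$ and an i.i.d. sample $(X_i,Y_i)_{i\in[n]}$, let

$$
\mathrm{GAP}(f)=\Big|\mathbb E\,\mathcal L(f(X),Y)-\frac1n\sum_{i=1}^n\mathcal L(f(X_i),Y_i)\Big|.
$$

## 3 Sharp post hoc generalization bounds for Transformers

The following assumption is in force throughout.

**Assumption 3.1.** The activation is $1$-Lipschitz in the Euclidean norm, and $\phi(0)=0$. The loss is bounded by one and is $1$-Lipschitz in its first argument. Almost surely, $\|X\|\le1$.

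The unit constants are only a normalization. A Lipschitz constant of $\phi$ can be moved into $M_\ell$, an input radius into $Q_1$ and $V_1$, and a readout radius into the loss, which can then be rescaled.

For the simplified statement, suppose $(\kappa_\ell,v_\ell,m_\ell)=(\kappa,v,m)$ for $\ell\ge2$. Put $\rho=vm$ and

$$
C_*=\begin{cases}\max\{1,\rho\},&\rho\tanh\kappa<1,\\ \rho\big(\kappa+\sqrt{1+\kappa^2}\big),&\text{otherwise},\end{cases}
\qquad
\Lambda=\log(2LN)\sqrt{\log(2nTNL\,C_*^L)}.
$$

**Theorem 3.1** (Post hoc bounds; Theorem D.1, simplified). *There is a constant $K$, depending only on $\kappa,v,m$ and the first-layer radii, with the following property. For $\delta\in(0,1)$, with probability at least $1-\delta$, every $f_W\in\mathcal F$ satisfies*

$$
\begin{aligned}
\mathrm{GAP}(f_W)\le{}&\frac{K\Lambda}{\sqrt n}\bigg[1+\sum_{\ell=1}^{L+1}\inf_{p\in[0,2]}NC_*^{Lp}\|B_\ell\|_{\mathrm s,p}^p\\
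&+\sum_{\ell=1}^{L+1}\inf_{p\in[0,2]}N^{1-\frac p2}C_*^{Lp}\big(\|A_\ell\|_{\mathrm s,p}^p+\|G_\ell\|_{\mathrm s,p}^p\big)\bigg]^{1/2}+K\sqrt{\frac{\log(2/\delta)}n}.
\end{aligned}\tag{3.1}
$$

*If $\rho\le1$, then on the same event*

$$
\mathrm{GAP}(f_W)\le K\Lambda\sqrt{\frac Nn\Big(1+\sum_{\ell=1}^L\|M_{\ell-1}V_\ell\|_F^2\Big)}+K\sqrt{\frac{\log(2/\delta)}n}.\tag{3.2}
$$

When $\rho\le1$, we have $C_*=1$, so $\Lambda$ is polylogarithmic in every parameter. When $\rho>1$, the term $\log C_*^L$ has order $L$. The corresponding term $\log C^L$ is among the logarithms suppressed in (1.1).

We turn to optimality. Put $k_0=\lceil\log_2\max\{L+1,N\}\rceil$ and $r_0=192k_0+1$. In the next two theorems, all layers have radii $(\kappa,\rho,1)$ with $\rho\ge1$.

**Theorem 3.2** (Lower bounds for each profile). *Suppose $n\ge N\ge2r_0$. For $\ell\in[L]$, let $a^{(\ell)},b^{(\ell)}\in[0,1]^N$ be nonincreasing, with their first $2r_0$ entries equal to one, and put $a^{(0)}=(1,\dots,1)$. Define $\mathcal F_{a,b}\subset\mathcal F$ by the constraints $\sigma_j(M_\ell)\le a_j^{(\ell)}$ and $\sigma_j(V_\ell)\le\rho b_j^{(\ell)}$. Let $\bar s_1\ge\bar s_2\ge\cdots$ list the numbers*

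$$
\min\big\{1,\ \rho^{L-\ell+1}a_j^{(\ell-1)}b_j^{(\ell)}\big\}\qquad(\ell\in[L],\ j\in[N]),
$$

*followed by zeros. For every $T$, there are an activation, a loss and a distribution satisfying Assumption 3.1 for which*

$$
\mathbb E\sup_{f\in\mathcal F_{a,b}}\mathrm{GAP}(f)\gtrsim\bigg(\frac Nn\sum_{i\le\lceil n/N\rceil}\bar s_i^{\,2}\bigg)^{1/2}.\tag{3.3}
$$

*If $\rho=1$, the reverse inequality holds under Assumption 3.1 up to a factor $K\Lambda$, where $K$ depends only on $\kappa$.*

At $\rho=1$, the worst-case gap is therefore governed by the $\lceil n/N\rceil$ largest products $a_j^{(\ell-1)}b_j^{(\ell)}$, whichever layers they belong to.

**Theorem 3.3** (The cost of attention).

1. *The bound (3.1) becomes false if $C_*$ is replaced by any $C\in[1,\rho)$. If $\rho\tanh\kappa>1$, it becomes false for any $C$ with $1\le C<\max\{\rho\kappa,\ \rho+\operatorname{sech}^2\kappa\}$.*
2. *For $\rho=1$, the least constant $K(\kappa)$ for which (3.2) always holds satisfies $\log\log K(\kappa)=(2+o(1))\kappa$ as $\kappa\to\infty$.*

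Below the threshold, attention thus costs a factor independent of the depth. This factor can be small: with unit radii, the product that replaces $5^L$ in our proof is below $2.3$ at every depth. For large $\kappa$ it is very large, and part 2 shows that this is unavoidable.

## 4 Proof outline

### 4.1 Propagation through attention

On tokens of spread $\zeta$, attention has Lipschitz constant at most $\kappa\zeta^2+\sqrt{1+\kappa^2\zeta^2}$. It returns tokens of spread at most $\zeta\tanh(\kappa\zeta^2)$ (Lemma B.2). If $\rho\tanh\kappa<1$, the spreads are summable over the layers, so the product of these Lipschitz constants converges.

### 4.2 Truncation of all layers at once

We remove the small singular components of every $B_\ell$. The error created in a layer is orthogonal to the error inherited from earlier layers, so squared errors add. For one token per layer, the new squared error is charged to a telescoping loss of squared norm. For the other tokens, the excess is charged to the spread. The total error has the order of a single threshold (Theorem C.2).

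### 4.3 Covering and post hoc selection

After truncation, $B_\ell$ has low rank and is covered by counting parameters. The matrices $A_\ell$ and $G_\ell$ enter only through scalar bilinear forms, so their spectral tails can be covered without a factor $N$. One scalar complexity controls the entropy at every scale (Theorem C.4). A union bound over its dyadic values gives the post hoc statement, with no grid of Schatten indices.

### 4.4 Lower bounds

Each input carries an address in $O(\log(LN))$ coordinates. The address selects one layer and one singular direction, which stores $\Omega(N)$ labels. For Theorem 3.3, we store the labels in exponentially small singular values and amplify them in later layers.

## 5 Examples

Let $v=m=1$ in every layer, and let $\kappa$ be fixed.

**Example 5.1** (Schatten constraints). Suppose $\|V_\ell\|_{\mathrm s,p}^p\le S$ for all $\ell$, where $p\in[0,2]$ and $S\ge1$. Then $\|B_\ell\|_F^2\le S$, and (3.2) gives $\tilde O(\sqrt{SLN/n})$. Now suppose $2r_0\le S\le N$ and $n\ge SLN$. Profiles with $\lfloor S\rfloor$ ones in Theorem 3.2 show that this rate is optimal, even if the constraint is imposed on every matrix.

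**Example 5.2** (One low-rank factor suffices). Suppose that for each $\ell$, either $M_{\ell-1}$ or $V_\ell$ has rank at most $r$, where $r\ge1$. The gap is then $\tilde O(\sqrt{rLN/n})$, although the remaining matrices may have flat spectra and full rank.

**Example 5.3** (Slow decay). Take $a_j^{(\ell)}=b_j^{(\ell)}=\min\{1,(2r_0/j)^\tau\}$ with $1/4<\tau<1/2$, and let $n\ge LN^2$. The Frobenius norms grow polynomially in $N$, but the products of two profiles are square summable. By Theorem 3.2, the worst-case gap is $\tilde\Theta\big(\sqrt{(N^{2-2\tau}+LN)/n}\big)$.

## 6 Conclusion

We strengthened the spectrum-adaptive bound of Sakai and Imaizumi for all spectral radii. At unit value and feedforward radii, the new bound is optimal up to logarithms for each profile in Theorem 3.2.

Three limitations remain. The model has no residual connections, and our arguments use this. The activations in the lower bounds satisfy the assumption of Sakai and Imaizumi but are not coordinatewise, so the dependence on $N$ may be improvable for ReLU. Finally, the exact optimal base for $\rho\tanh\kappa\ge1$ is open.

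## A Additional related work

### A.1 Generalization and propagation in Transformers

The closest work is Sakai and Imaizumi (2026). The mixed-norm bounds of Edelman et al. (2022) and Trauger and Tewari (2024) contain the same propagation factor as theirs. Mixed-norm bounds can be smaller than ours for sparse weights. Li et al. (2026) study fast excess-risk rates. Yang et al. (2026) nearly determine the VC dimension of Transformers in terms of depth and parameter count, which does not reflect spectral decay.

Token collapse was established by Dong et al. (2021), and Noci et al. (2022) connected it to vanishing query-key gradients. Lemma B.2(i) is an estimate of this kind, based on the classical contraction coefficient of Birkhoff (1957); see also Biccari et al. (2026). The covariance form of the derivative of attention appears in Kim et al. (2021) and Castin et al. (2024). Products of adjacent weights are used in interpretability (Elhage et al., 2021).

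### A.2 Spectral bounds for neural networks

Layer-by-layer covering follows Bartlett et al. (2017) and Edelman et al. (2022). The split into a low-rank part and a Frobenius tail in Lemma C.3 is the parametric interpolation of Ledent et al. (2025).

Shamir (2026) treats feedforward networks with coordinatewise activations, unit spectral norms and Frobenius norms $b_j$. He proves the width-free sample complexity $\tilde O(\epsilon^{-4}\sum_jb_j^2b_{j+1}^2)$ by charging the variance of a random compression to telescoping norm losses. Theorem C.2 uses the same accounting for a deterministic truncation with interacting tokens.

Lower bounds built from a specially designed Lipschitz map appear in Daniely and Granot (2022) and Magen and Shamir (2023).

## B Mathematical preliminaries

**Fact B.1.** We use the following standard results.

(a) The unit ball of a $k$-dimensional normed space contains an $\eta$-net of size at most $(1+2/\eta)^k$.

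(b) (Zhang, 2002, Theorem 4.) On $n'$ points of a Euclidean unit ball, the linear functionals of norm at most $b$ have an $\eta$-cover in the maximum norm of log-size at most $36(b/\eta)^2\log(2\lceil4b/\eta+2\rceil n'+1)$.

(c) (Dudley, 1967; Bartlett and Mendelson, 2002.) Suppose a class of functions bounded by one has, on every sample and for all $\epsilon\ge\epsilon_0$, an $\epsilon$-cover in the maximum norm of log-size at most $E(\epsilon)$. Then, with probability at least $1-\delta$,

$$
\sup_f\mathrm{GAP}(f)\lesssim\epsilon_0+\int_{\min\{\epsilon_0,1\}}^1\sqrt{E(\epsilon)/n}\,d\epsilon+\sqrt{\log(2/\delta)/n}.
$$

(d) (Davidson and Szarek, 2001, Theorem II.13.) For $k\le N'$, all singular values of a standard Gaussian $k\times N'$ matrix lie within $\sqrt k+t$ of $\sqrt{N'}$ with probability at least $1-2e^{-t^2/2}$.

(e) (Kirszbraun, 1934.) A $1$-Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to a $1$-Lipschitz map on the whole space.

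**Lemma B.2.** *Let $\|Q\|_2\le\kappa$ and $\mathcal K(\zeta)=\{Z:\|Z\|\le1,\ \operatorname{spr}(Z)\le\zeta\}$.*

*(i) For $Z\in\mathcal K(\zeta)$, we have $\operatorname{spr}(\operatorname{Att}(Z;Q))\le\zeta\tanh(\kappa\zeta^2)$.*

*(ii) On $\mathcal K(\zeta)$, the map $\operatorname{Att}(\cdot\,;Q)$ is Lipschitz in $\|\cdot\|$ with constant $\kappa\zeta^2+\sqrt{1+\kappa^2\zeta^2}$.*

*(iii) For all $S,S'\in\mathbb R^{T\times T}$ and all $Z$ with $T$ rows,*

$$
\|(\operatorname{SoftMax}S-\operatorname{SoftMax}S')Z\|\le\operatorname{spr}(Z)\|S-S'\|_{\max}.
$$

*Proof.* (i) The function $s\mapsto(z_t-z_{t'})Qz_s^\top$ has oscillation at most $4\kappa\zeta^2$. Hence the log-odds of any nonempty proper set of keys differ by at most $4\kappa\zeta^2$ between attention rows $t$ and $t'$. The logistic function increases by at most $\tanh(y/4)$ over an interval of length $y$. The two rows are therefore within total variation distance $\tanh(\kappa\zeta^2)$. The corresponding averages of the $z_s$ differ by at most this distance times the diameter $2\zeta$.

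(ii) Fix a row $t$, and take moments over $s$ drawn from its attention distribution. For a unit vector $u$, the values $\langle z_s,u\rangle$ lie in an interval of length $2\zeta$, so their standard deviation is at most $\zeta$. By Cauchy–Schwarz, all scalars $\xi_s$ satisfy

$$
\|\operatorname{Cov}(\xi_s,z_s)\|_2\le\zeta\operatorname{sd}(\xi_s).\tag{B.1}
$$

The derivative of row $t$ in a direction $\dot Z$ with $\|\dot Z\|\le1$ is

$$
\mathbb E\dot z_s+\operatorname{Cov}(z_tQ\dot z_s^\top,z_s)+\operatorname{Cov}(\dot z_tQz_s^\top,z_s).
$$

Put $y=\|\mathbb E\dot z_s\|_2$. The two scalar variables have standard deviations at most $\kappa\sqrt{1-y^2}$ and $\kappa\zeta$. The derivative thus has norm at most

$$
y+\kappa\zeta\sqrt{1-y^2}+\kappa\zeta^2\le\sqrt{1+\kappa^2\zeta^2}+\kappa\zeta^2.
$$

Since $\mathcal K(\zeta)$ is convex, integration along segments proves the claim.

(iii) Differentiate along the segment from $S$ to $S'$ and apply (B.1) with $\zeta=\operatorname{spr}(Z)$. ∎

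## C Metric entropy bounds

### C.1 Regrouping the layers

We group the weights into $L+1$ *stages*. Stage $\ell$ has parameters $(M_{\ell-1},Q_\ell,V_\ell)$, so different stages share no parameter. Put $U_0=X$ and

$$
F_\ell(U)=\operatorname{Att}(\Pi(UM_{\ell-1});Q_\ell)V_\ell,\qquad U_\ell=\phi(\Pi(F_\ell(U_{\ell-1})))\qquad(\ell\le L).
$$

Put also $F_{L+1}(U)=\Pi(UM_L)w$ and $U_{L+1}=F_{L+1}(U_L)$. Then $f_W(X)$ is the CLS entry of $U_{L+1}$.

The following quantities depend only on the radii. Starting from $d_0=1$, define for $\ell\in[L+1]$

$$
\zeta_\ell=\min\{1,m_{\ell-1}d_{\ell-1}\},\qquad d_\ell=\min\{1,v_\ell\zeta_\ell\tanh(\kappa_\ell\zeta_\ell^2)\},
$$

$$
\rho_\ell=m_{\ell-1}v_\ell,\qquad\lambda_\ell=\kappa_\ell\zeta_\ell^2+\sqrt{1+\kappa_\ell^2\zeta_\ell^2},\qquad h_\ell=\prod_{k=\ell+1}^{L+1}\rho_k\lambda_k.
$$

Let $\mathcal U_\ell=\{U:\|U\|\le\min\{1,v_\ell\},\ \operatorname{spr}(U)\le d_\ell\}$.

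**Lemma C.1.** *For all admissible weights and $\|X\|\le1$, the following hold.*

*(i) $U_\ell\in\mathcal U_\ell$ for $0\le\ell\le L$.*

*(ii) $F_\ell$ is $\rho_\ell\lambda_\ell$-Lipschitz on $\mathcal U_{\ell-1}$. Each row of $F_\ell(U)$ is a convex combination of zero and the rows of $UB_\ell$.*

*(iii) For two parameter triples of stage $\ell$ and $U\in\mathcal U_{\ell-1}$,*

$$
\begin{aligned}
\|F_\ell(U)-F'_\ell(U)\|\le{}&\|U(B_\ell-B'_\ell)\|+v_\ell\zeta_\ell\|U(A_\ell-A'_\ell)U^\top\|_{\max}\\
&+v_\ell(1+\kappa_\ell)\|U(G_\ell-G'_\ell)U^\top\|_{\max}.
\end{aligned}
$$

*Proof.* The maps $\Pi$ and $\phi$ are $1$-Lipschitz and fix zero. Hence $U\in\mathcal U_{\ell-1}$ implies $\Pi(UM_{\ell-1})\in\mathcal K(\zeta_\ell)$. Lemma B.2 now gives (i), by induction, and the Lipschitz bound.

For $U\in\mathcal U_{\ell-1}$, put

$$
c_t=\max\{1,\|u_tM_{\ell-1}\|_2\}=\max\{1,u_tG_\ell u_t^\top\}^{1/2}.
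$$

The value vectors are $u_tB_\ell/c_t$, which proves the rest of (ii). They have norm at most $v_\ell$ and spread at most $v_\ell\zeta_\ell$. The logits are $u_tA_\ell u_s^\top/(c_tc_s)$ and have magnitude at most $\kappa_\ell$.

Let $\eta_B,\eta_A,\eta_G$ be the three norms on the right side of (iii). Then $|\log c_t-\log c'_t|\le\eta_G/2$. If $c,c'\ge1$, and $y/c$ and $y'/c'$ have norm at most $b$, then

$$
\|y/c-y'/c'\|_2\le\|y-y'\|_2+b\,|\log c-\log c'|.
$$

Indeed, we may assume $c\ge c'$ and write the difference as $(y-y')/c+(c'/c-1)y'/c'$. So the values change by at most $\eta_B+v_\ell\eta_G/2$, and the logits by at most $\eta_A+\kappa_\ell\eta_G$. Lemma B.2(iii) completes the proof. In stage $L+1$, only the values occur. ∎

### C.2 Simultaneous truncation

Put

$$
D=1+\sum_{\ell=1}^{L+1}\big(d_{\ell-1}+\mathbf 1\{\rho_\ell>1\}\big),\qquad \omega_\ell=\min\{\ell^2,L+1\},
$$

and define the sensitivities

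$$
H_\ell^B=h_\ell\min\{\ell,\sqrt D\},\qquad H_\ell^A=\omega_\ell h_\ell v_\ell\zeta_\ell,\qquad H_\ell^G=\omega_\ell h_\ell v_\ell(1+\kappa_\ell).
$$

For $\epsilon\ge0$, let $\tau_\ell=\epsilon/H_\ell^B$. Let $P_\ell$ and $P'_\ell$ be the orthogonal projections onto the left and right singular spaces of $B_\ell$ with singular values above $\tau_\ell$. Obtain $W^\epsilon$ from $W$ by replacing $V_\ell$ with $V_\ell P'_\ell$ for every $\ell\in[L+1]$. These weights are admissible. They have the same $A_\ell$ and $G_\ell$, while $B_\ell$ becomes $B_\ell P'_\ell=P_\ell B_\ell$.

**Theorem C.2.** *If $\|X\|\le1$, then $|f_W(X)-f_{W^\epsilon}(X)|\le4\epsilon$.*

*Proof.* Since $\|U_k\|\le\rho_k\|U_{k-1}\|$ and $\|U_k\|\le1$ for all $k$, every output in $\mathcal F$ is bounded by $\rho_\ell h_\ell\le\rho_\ell H_\ell^B$ for each $\ell$. If $\tau_\ell\ge\rho_\ell/2$ for some $\ell$, both outputs have magnitude at most $2\epsilon$, and we are done. Assume from now on that $\tau_\ell<\rho_\ell/2$ for all $\ell$.

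Let $U'_\ell$ be the activations of $W^\epsilon$. Put $\Delta_\ell=\|U_\ell-U'_\ell\|$ and $\xi_\ell=\|U_{\ell-1}(I-P_\ell)\|\le1$. Consider the decomposition

$$
F_\ell(U_{\ell-1})-F_\ell(U'_{\ell-1})P'_\ell=\big[F_\ell(U_{\ell-1})-F_\ell(U'_{\ell-1})\big]P'_\ell+F_\ell(U_{\ell-1})(I-P'_\ell).
$$

Corresponding rows of the two terms are orthogonal. By Lemma C.1(ii), the second term has norm at most $\|U_{\ell-1}(I-P_\ell)B_\ell\|\le\tau_\ell\xi_\ell$. Hence

$$
\Delta_\ell^2\le(\rho_\ell\lambda_\ell)^2\Delta_{\ell-1}^2+\tau_\ell^2\xi_\ell^2.
$$

Unrolling this recursion gives

$$
\Delta_{L+1}^2\le\epsilon^2\sum_\ell\frac{\xi_\ell^2}{\min\{\ell^2,D\}}\le\epsilon^2\Big(2+\frac1D\sum_\ell\xi_\ell^2\Big).\tag{C.1}
$$

Let $x_\ell=\|U_\ell\|^2\in[0,1]$, and let $u$ be a row of $U_{\ell-1}$ maximizing $\|uB_\ell\|_2$. By Lemma C.1(ii) and $\tau_\ell<\rho_\ell/2$,

$$
x_\ell\le\|uB_\ell\|_2^2\le\rho_\ell^2\Big(x_{\ell-1}-\tfrac34\|u(I-P_\ell)\|_2^2\Big).
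$$

It follows that

$$
\tfrac34\|u(I-P_\ell)\|_2^2\le x_{\ell-1}-x_\ell+\mathbf 1\{\rho_\ell>1\}.
$$

Every row of $U_{\ell-1}$ lies in the unit ball and within $2d_{\ell-1}$ of $u$. Thus $\xi_\ell^2\le\|u(I-P_\ell)\|_2^2+4d_{\ell-1}$. Summing over $\ell$ and telescoping yields $\sum_\ell\xi_\ell^2\le4D$. By (C.1), $\Delta_{L+1}^2\le6\epsilon^2$. ∎

### C.3 Entropy of low-rank matrices and bilinear forms

**Lemma C.3.** *Let $b,\eta>0$, and let $k\ge0$ be an integer.*

*(i) The matrices of size $N\times N$, or of size $N\times1$, with rank at most $k$ and spectral norm at most $b$ can be partitioned into at most $(1+4b/\eta)^{2Nk}$ cells of spectral diameter at most $2\eta$.*

*(ii) Fix $U^1,\dots,U^n\in\mathbb R^{T\times N}$ with $\|U^i\|\le1$. The $N\times N$ matrices satisfying*

$$
\|A\|_2\le b,\qquad\Big\lfloor\sum_j\min\{N,\sigma_j(A)^2/\eta^2\}\Big\rfloor=k
$$

*can be partitioned into $\exp(O(k\log(2nTN+b/\eta)))$ cells, within each of which $\max_i\|U^i(A-A')(U^i)^\top\|_{\max}\le4\eta$.*

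*Proof.* (i) Write the matrix as $b$ times a product of two contractions with inner dimension $k$. Cover each factor at radius $\eta/(2b)$ by Fact B.1(a).

(ii) If $k=0$, then $\|A\|_2<\eta$, and one cell suffices. Otherwise, the sum is below $2k$. Split the singular value decomposition of $A$ at $\eta\sqrt N$. The leading part has rank at most $2k/N$, and (i) applies to it. The tail has Frobenius norm at most $\eta\sqrt{2k}$. Apply Fact B.1(b) to the tail, on the $nT^2$ matrices $(u^i_t)^\top u^i_s$, which have Frobenius norm at most one. Since $k\le N^2$, the common refinement of the two partitions has the stated size. ∎

### C.4 Entropy of Transformers

Let $s_1\ge s_2\ge\cdots$ list the numbers $\min\{1,H_\ell^B\sigma_j(B_\ell)\}$ over all $\ell\in[L+1]$ and all $j$, followed by zeros. Define

$$
\mathfrak S(W)=\sum_{\ell,j}\Big(\min\{N,(H_\ell^A\sigma_j(A_\ell))^2\}+\min\{N,(H_\ell^G\sigma_j(G_\ell))^2\}\Big),
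$$

$$
\mathfrak C(W)=N\sum_is_i^2+\mathfrak S(W),\qquad\Theta=\log\Big(2nTNL\max_{\ell\in[L+1]}\max\{h_\ell,\kappa_\ell,v_\ell,m_{\ell-1}\}\Big).
$$

**Theorem C.4.** *Let $R\ge1$ and $1/n\le\epsilon\le1$. On any sample with $\|X_i\|\le1$, the class $\{f_W\in\mathcal F:\mathfrak C(W)\le R\}$ has a $30\epsilon$-cover in the maximum norm of log-size $O(\Theta J)$, where*

$$
J=\min\{R/\epsilon^2,\ 3(L+1)N^2\}.
$$

*Proof.* By Theorem C.2, it suffices to cover the networks $W^\epsilon$ at radius $26\epsilon$. Put

$$
\eta_\ell^B=\frac\epsilon{(L+1)h_\ell},\qquad\eta_\ell^A=\frac\epsilon{H_\ell^A},\qquad\eta_\ell^G=\frac\epsilon{H_\ell^G}.
$$

Let $k_\ell^B=\operatorname{rank}(B_\ell P'_\ell)$. Let $k_\ell^A$ and $k_\ell^G$ be the integers of Lemma C.3(ii) for $(A_\ell,\eta_\ell^A)$ and $(G_\ell,\eta_\ell^G)$. Each retained singular value contributes at least $N\epsilon^2$ to $\mathfrak C(W)$. Also, $\min\{N,x^2/\epsilon^2\}\le\epsilon^{-2}\min\{N,x^2\}$. Therefore

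$$
\sum_\ell(Nk_\ell^B+k_\ell^A+k_\ell^G)\le J.
$$

At most $(3L+4)^J$ vectors of nonnegative integers satisfy this inequality. We fix one and cover the networks that have it.

Proceed stage by stage. Suppose representatives of the earlier stages have been chosen, with activations $\tilde U_{\ell-1}(X_i)$. These activations lie in $\mathcal U_{\ell-1}$. Consider the admissible triples of stage $\ell$ with the prescribed integers. Partition them by applying Lemma C.3 to their three matrices $B_\ell,A_\ell,G_\ell$, on these activations and at the radii above. Choose one triple from each nonempty cell.

The logarithm of the number of cells is $O(\Theta(Nk_\ell^B+k_\ell^A+k_\ell^G))$. The construction therefore produces $\exp(O(\Theta J))$ networks in total.

Given a truncated network, select at each stage the representative of its cell. By Lemma C.1(ii) and (iii), on every sample point,

$$
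\|U_\ell-\tilde U_\ell\|\le\rho_\ell\lambda_\ell\|U_{\ell-1}-\tilde U_{\ell-1}\|+\frac\epsilon{h_\ell}\Big(\frac2{L+1}+\frac8{\omega_\ell}\Big).
$$

Since $\sum_\ell\omega_\ell^{-1}\le3$, the final error is at most $26\epsilon$. ∎

## D Proofs of the upper bounds

Define

$$
\mathfrak C_n(W)=N\sum_{i\le\lceil n/N\rceil}s_i^2+\mathfrak S(W)\le\mathfrak C(W).
$$

**Theorem D.1** (Post hoc generalization bounds). *For arbitrary positive radii and $\delta\in(0,1)$, with probability at least $1-\delta$, every $f_W\in\mathcal F$ satisfies*

$$
\mathrm{GAP}(f_W)\lesssim\log(2LN)\sqrt{\frac{\Theta\,(1+\mathfrak C_n(W))}n}+\sqrt{\frac{\log(2/\delta)}n}.
$$

*Proof.* For $R\ge1$, splitting the integral at $(3(L+1)N^2)^{-1/2}$ gives

$$
\int_0^1\sqrt{\min\{R/\epsilon^2,3(L+1)N^2\}}\,d\epsilon\lesssim\sqrt R\log(2LN).
$$

For each integer $i\ge0$, apply Theorem C.4 and Fact B.1(c) with $R=2^i$, $\epsilon_0=30/n$ and failure probability $2^{-i-1}\delta$. The extra confidence term is $O(\sqrt{(i+1)/n})=O(\sqrt{R/n})$. On the intersection of these events, choose for each $W$ the least $R\ge\mathfrak C(W)$. This proves the claim with $\mathfrak C$ in place of $\mathfrak C_n$.

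Now put $k=\lceil n/N\rceil$ and $\epsilon=s_k$, so that $\epsilon^2\le\mathfrak C_n(W)/n$. If $\epsilon=1$, the claim is trivial. Otherwise, truncation retains only values among $s_1,\dots,s_k$, so $\mathfrak C(W^\epsilon)\le\mathfrak C_n(W)$. Theorem C.2 gives $\mathrm{GAP}(f_W)\le\mathrm{GAP}(f_{W^\epsilon})+8\epsilon$. Applying the bound just proved to $W^\epsilon$ finishes the proof. ∎

**Remark D.2** (Derivation of Theorem 3.1). Here $K$ may change between occurrences. Put $\theta=\rho\tanh\kappa$. For $\ell\ge2$, the recursion gives $\zeta_\ell\le\theta^{\ell-2}$, and we have $\log\lambda_\ell\le(\kappa+\kappa^2/2)\zeta_\ell^2$. If $\theta<1$, then

$$
\prod_{\ell\ge2}\lambda_\ell\le\exp\Big(\frac{\kappa+\kappa^2/2}{1-\theta^2}\Big).\tag{D.1}
$$

For any $\theta$, we have $\lambda_\ell\le\kappa+\sqrt{1+\kappa^2}$ when $\ell\ge2$. Since $\rho_\ell=\rho$ for $3\le\ell\le L$, both cases give $h_\ell\le KC_*^{L-\ell}$.

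If $\rho>1$, then $C_*>1$, and all sensitivities are at most $K\ell^2C_*^{L-\ell}\le KC_*^L$.

If $\rho\le1$, then $\theta<1$, and $d_\ell\le v_\ell\zeta_\ell$ gives $D\le K$. Moreover, $G_\ell=0$ for $\ell\ne2$. Consequently,

$$
\max_\ell H_\ell^B\le K,\qquad\sum_\ell(H_\ell^A)^2\le K,\qquad H_2^G\le K,\qquad\mathfrak S(W)\le KN.\tag{D.2}
$$

For $p\in[0,2]$ and $x>0$, we have $\min\{1,x^2\}\le x^p$ and $\min\{N,x^2\}\le N^{1-p/2}x^p$. Substituting these inequalities into Theorem D.1 proves (3.1). The bound (3.2) follows from (D.2) and $\operatorname{rank}B_{L+1}\le1$.

We next compare with the layerwise form of (1.1). In that form, $C^L$ is replaced for matrices of layer $\ell$, up to constants, by $\alpha_\ell=\prod_{k=\ell+1}^Lm_kv_k(1+4\kappa_k)$.

**Proposition D.3.** *Suppose all radii lie in $[1/c,c]$. There is $K=K(c)$ such that, for all admissible weights and all indices $p=p(E)\in[0,2]$,*

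$$
\sqrt{\mathfrak C(W)}\le K\sum_{E\in\{Q_1,V_1,M_1,\dots,M_L\}}\big(\|E\|_{\mathrm s,p}^p\big)^{\frac1{p+2}}(L\alpha_{\ell(E)})^{\frac p{p+2}}N^{\frac{p+1}{p+2}},
$$

*where $\ell(E)$ is the layer containing $E$.*

*Proof.* Since $\lambda_k\le1+4\kappa_k$, the sensitivities of stage $1$ are at most $KL\alpha_1$. Those of stage $\ell\ge2$ are at most $KL\alpha_{\ell-1}$. We have $(B_1,A_1,G_1)=(V_1,Q_1,0)$. For $\ell\ge2$, the $j$-th singular values of $B_\ell$, $A_\ell$ and $G_\ell$ are at most $K\sigma_j(M_{\ell-1})$. Hence $\mathfrak C(W)\le KN\sum_Ey_E$, where

$$
y_E=\sum_j\min\{1,(L\alpha_{\ell(E)}\sigma_j(E))^2\}\le\min\big\{N,\ (L\alpha_{\ell(E)})^p\|E\|_{\mathrm s,p}^p\big\}.
$$

Bound the last minimum by the geometric mean with weights $p/(p+2)$ and $2/(p+2)$. The claim follows from $\sqrt{\sum_Ey_E}\le\sum_E\sqrt{y_E}$. ∎

## E Proofs of the lower bounds

### E.1 Shattering and codes

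**Lemma E.1.** *Let $X^1,\dots,X^J$ be inputs with $J\le n$, and let $\gamma_1,\dots,\gamma_J\in[0,1]$. Suppose that for every $y\in\{\pm1\}^J$, a class contains a function with $f(X^k)=y_k\gamma_k$ for all $k$. Then some distribution on these inputs and some admissible loss give*

$$
\mathbb E\sup_f\mathrm{GAP}(f)\ge\frac17\Big(\frac1n\sum_k\gamma_k^2\Big)^{1/2}.
$$

*Proof.* We may assume $\Gamma=\sum_k\gamma_k^2>0$. Draw $X^k$ with probability $\pi_k=\gamma_k^2/(2\Gamma)+1/(2J)$, and let $Y$ be an independent uniform sign. Use the loss $(1-Yu)/2$, with the prediction $u$ clipped to $[-1,1]$. Every population risk equals $1/2$. With $S_k=\sum_iY_i\mathbf 1\{X_i=X^k\}$, the supremum of the gap is at least $\sum_k\gamma_k|S_k|/(2n)$.

We have $\mathbb ES_k^2=n\pi_k\ge1/2$ and $\mathbb ES_k^4\le n\pi_k+3(n\pi_k)^2\le5(n\pi_k)^2$. Hölder's inequality gives

$$
\mathbb E|S_k|\ge\sqrt{n\pi_k/5}\ge\gamma_k\sqrt{n/(10\Gamma)}.
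$$

Summing over $k$ proves the claim. ∎

Suppose $N\ge2r_0$, which forces $N\ge1024$, and put $q=\lfloor N/512\rfloor$. Take an orthogonal decomposition

$$
\mathbb R^N=\mathbb Re_0\oplus\mathsf S_1\oplus\mathsf S_2\oplus\mathsf S_3,
$$

where $e_0$ is a unit vector and $\dim\mathsf S_1=\dim\mathsf S_2=96k_0$. Fix orthonormal vectors $e_1,\dots,e_q\in\mathsf S_3$.

**Lemma E.2.** *The following objects exist.*

*(i) Unit vectors $\chi_\nu\in\mathsf S_1$, indexed by $\nu\in\mathbb F_2^{3k_0}$, with pairwise inner products at most $1/4$, such that every translation $\chi_\nu\mapsto\chi_{\nu+\nu'}$ is induced by an orthogonal map.*

*(ii) Unit vectors $\chi'_1,\dots,\chi'_q\in\mathsf S_2$ at pairwise distance at least one.*

*(iii) Subspaces $E_y\subset\mathsf S_3$ of dimension $q$, indexed by $y\in\{\pm1\}^q$, such that*

$$
\|u-u'\|_2\ge\tfrac12(\|u\|_2+\|u'\|_2)\qquad(u\in E_y,\ u'\in E_{y'},\ y\ne y').
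$$

*Proof.* Draw $g_1,\dots,g_{96k_0}$ independently and uniformly from $\mathbb F_2^{3k_0}$. Set $\chi_\nu=(96k_0)^{-1/2}((-1)^{\langle\nu,g_k\rangle})_k$. Translations act by diagonal sign matrices. For $\nu\ne0$, Hoeffding's inequality gives $\Pr(\langle\chi_\nu,\chi_0\rangle>1/4)\le e^{-3k_0}$. A union bound proves (i). Copying $q$ of these vectors into $\mathsf S_2$ proves (ii).

For (iii), let $N'=\dim\mathsf S_3\ge256q$. Let the $E_y$ be the row spaces of independent standard Gaussian $q\times N'$ matrices. Apply Fact B.1(d), with $t=\sqrt{N'}/8$, to each stacked pair. The total failure probability is at most $4^qe^{-N'/128}<1$. We may thus assume that all singular values of all stacked pairs lie in $[\frac34\sqrt{N'},\frac54\sqrt{N'}]$.

For unit vectors $u\in E_y$ and $u'\in E_{y'}$, the vectors $u+u'$ and $u-u'$ have coefficient vectors of equal length. Hence $\|u+u'\|_2^2\le\frac{25}9\|u-u'\|_2^2$, which gives $\langle u,u'\rangle\le1/2$. For general lengths $a$ and $b$, the squared distance is then at least $a^2+b^2-ab\ge(a+b)^2/4$. ∎

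### E.2 Proof of Theorem 3.2

Identify $1,\dots,\max\{L+1,N\}$ with distinct elements of $\mathbb F_2^{k_0}$, and write $\oplus$ for addition in this group.

**The activation.** For $i,j\in[q]$, define $\phi$ on four kinds of points:

$$
\begin{array}{lll}
\text{(I)}&\chi_{(g,j,i)}\mapsto\chi_{(g,j,i)}&g\ne0,\\
\text{(II)}&\chi_{(0,j,i)}\mapsto(\chi'_i+e_j)/4,&\\
\text{(III)}&(\chi'_i+u)/4\mapsto y_i\|u\|_2\,e_0/8&u\in E_y,\ \|u\|_2\le1,\\
\text{(IV)}&te_0\mapsto te_0&|t|\le1/8.
\end{array}
$$

We check that no distance increases.

- On (I) and (IV), the map is the identity.
- Between a point of (II) and a different point of (I) or (II), the squared distance is at least $3/2$ before the map and at most $9/8$ after it.
- Between (II) and (III) or (IV), it is at least $1$ before and at most $9/64$ after.
- Between (III) and (I), it is at least $17/16$ before and at most $65/64$ after.
- Between (III) and (IV), or within (III) with different $i$, the distance is at least $1/4$ before and at most $1/4$ after.
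- Within (III) with the same $i$, use the triangle inequality if the signs $y_i$ agree, and Lemma E.2(iii) if they differ.

Extend $\phi$ to $\mathbb R^N$ by Fact B.1(e). By (IV), $\phi(0)=0$.

**The inputs.** For $\ell\in[L]$ and $i,j\in[q]$, let all rows of $X^{\ell,j,i}$ equal $(\chi'_i+e_j)/4$ if $\ell=1$, and $\chi_{(\ell\oplus1,j,i)}$ otherwise. Attention is the identity on inputs with equal rows. Put

$$
\gamma_{\ell,j}=\min\big\{1,\ \rho^{L-\ell+1}a^{(\ell-1)}_{r_0+j}b^{(\ell)}_{r_0+j}\big\}.
$$

**The weights.** Let arbitrary labels $y^{\ell,j}\in\{\pm1\}^q$ be given. For each $\ell$, choose orthonormal vectors $u_{\ell,j}\in E_{y^{\ell,j}}$, successively in $j\in[q]$. This is possible because each subspace has dimension $q$.

Set $Q_\ell=0$ and $w=e_0^\top$. Let $M_\ell$ fix $\mathbb Re_0\oplus\mathsf S_1\oplus\mathsf S_2$ and send $e_j$ to $a^{(\ell)}_{r_0+j}e_j$. Let $V_\ell$ multiply $e_0$ by $\rho$, translate $\mathsf S_1$ by $(\ell\oplus(\ell+1),0,0)$, fix $\mathsf S_2$, and send

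$$
e_j\mapsto\frac{\rho^{\ell-L}\gamma_{\ell,j}}{a^{(\ell-1)}_{r_0+j}}\,u_{\ell,j},
$$

with the convention $0/0=0$. Both matrices vanish on the remaining directions. The displayed coefficient is at most $\rho b^{(\ell)}_{r_0+j}$, so the network belongs to $\mathcal F_{a,b}$.

**The outputs.** On input $X^{\ell,j,i}$, the argument of $\phi$ in block $k<\ell$ is $\chi_{(\ell\oplus(k+1),j,i)}$. It has kind (I) for $k<\ell-1$ and kind (II) for $k=\ell-1$. In block $\ell$, the argument is $(\chi'_i+\rho^{\ell-L}\gamma_{\ell,j}u_{\ell,j})/4$, which has kind (III). Each later block multiplies a point of kind (IV) by $\rho$. No projection is active. Hence

$$
f(X^{\ell,j,i})=y_i^{\ell,j}\gamma_{\ell,j}/8.
$$

**The gap.** Keep the $\lceil n/N\rceil$ pairs $(\ell,j)$ with the largest $\gamma_{\ell,j}$, or all pairs if there are fewer. They give at most $q\lceil n/N\rceil\le n$ inputs.

For $j\in[N]$, put $j'=\lceil j/1024\rceil\le q$. Since $r_0+j'\le\max\{j,2r_0\}$, the number indexed by $(\ell,j)$ in the theorem is at most $\gamma_{\ell,j'}$. Each pair $(\ell,j')$ is used at most $1024$ times. Therefore

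$$
\sum_{i\le\lceil n/N\rceil}\bar s_i^{\,2}\le1024\sum_{(\ell,j)\text{ kept}}\gamma_{\ell,j}^2.
$$

Lemma E.1 and $q\ge N/1024$ now give (3.3).

**The reverse inequality.** Let $\rho=1$. Weyl's inequality gives

$$
\sigma_{2j}(B_\ell)\le\sigma_{2j-1}(B_\ell)\le a_j^{(\ell-1)}b_j^{(\ell)}\qquad(\ell\le L).
$$

Together with (D.2), $\operatorname{rank}B_{L+1}\le1$ and $\bar s_1=1$, this yields $1+\mathfrak C_n(W)\le KN\sum_{i\le\lceil n/N\rceil}\bar s_i^{\,2}$ on $\mathcal F_{a,b}$. Apply Theorem D.1 and integrate its tail bound. ∎

### E.3 Proof of Theorem 3.3

A *scalar Transformer* consists of $L-1$ blocks of hidden dimension one, with $\phi$ the identity, $M=1$, $|Q|\le\kappa$ and $|V|\le\rho$. It is odd and commutes with permutations of the tokens.

We use two token configurations.

- For $T=2$, let $Z(x,z)=(z+x,\,z-x)^\top$.
- For odd $T\ge3$, let $Z(x,z)$ have CLS entry $z$, and $(T-1)/2$ entries equal to each of $x$ and $-x$.

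The *type* $\iota\in\{0,\pm1\}$ of an entry is its coefficient of $x$. For $x_0\in(0,1)$, put $c=(1-x_0)/3$ and

$$
\beta=\tanh(\kappa x_0^2)\quad(T=2),\qquad\beta=\frac{\sinh(\kappa x_0^2)}{\cosh(\kappa x_0^2)+1/(T-1)}\quad(T\text{ odd}).
$$

**Lemma E.3.** *Suppose $0<x\le x_0\min\{1,\rho\beta\}$, $0<\tau\le cx^2/5$ and $N=\lceil\tau^{-2}\rceil\ge2r_0$. Suppose a scalar Transformer maps $Z(x,\pm c\tau/2)$ to the CLS output $\pm\gamma$, where $\gamma>0$. Then, for $n=N^2$, some admissible activation, loss and distribution give $\mathbb E\sup\mathrm{GAP}\gtrsim\gamma$. The supremum is over networks in $\mathcal F$ with $\|V_1\|_F^2\le\rho^2r_0+1$ whose other matrices have rank at most one.*

*Proof.* Fix a unit vector $e_*\in\mathsf S_1$, and put $o=x_0e_0+ce_*$. For $i,j\in[q]$, let the token of type $\iota$ in $X^{j,i}$ be $\iota o+c(\chi'_i+e_j)$. With $Q_1=\kappa e_0^\top e_0$, attention replaces $\iota o$ by $\iota\beta o$.

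Given labels $y^j\in\{\pm1\}^q$, choose orthonormal vectors $u_j\in E_{y^j}$. Let $V_1$ multiply $e_0$ and $e_*$ by $x/(\beta x_0)\le\rho$, fix $\mathsf S_2$, send $e_j$ to $\tau u_j$, and vanish on the remaining directions. The arguments of the first activation lie in the unit ball and have the form

$$
\iota(x/x_0)\,o+c(\chi'_i+\tau u),\qquad u\in E_y,\quad\|u\|_2=1.
$$

On every such point, let $\psi$ be the entry of type $\iota$ in $Z(x,c\tau y_i/2)$. Also set $\psi(te_0)=t$ for $|t|\le1$.

We check that $\psi$ is $1$-Lipschitz. This is clear on the line $\mathbb Re_0$. For two points with equal $\iota$ and $i$, it follows from Lemma E.2(iii). For any other pair, the components orthogonal to $e_0$ differ by at least $cx$. If the $e_0$-components differ by $\Delta\le2$, the values differ by at most $\Delta+c\tau$, and

$$
(\Delta+c\tau)^2\le\Delta^2+5c\tau\le\Delta^2+c^2x^2.
$$

Extend $\psi$ by Fact B.1(e), and set $\phi=\psi e_0$. Take $M_\ell=e_0^\top e_0$ and $w=e_0^\top$, and run the scalar Transformer on $\mathbb Re_0$ in blocks $2,\dots,L$. Then $f(X^{j,i})=y_i^j\gamma$. Lemma E.1 with $J=q^2$ completes the proof. ∎

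**Proof of part 1.** Fix $\mu>1$, and take $\tau=\mu^{-L}$ with $x_0$ and $x$ independent of $L$. Then $r_0=O(L)$, so the conditions on $\tau$ and $N$ hold for large $L$. Suppose Lemma E.3 applies with $\log T=O(L)$ and with $\gamma$ bounded below independently of $L$.

If (3.1) held with a base $C\in[1,\mu)$, we could choose $p=2$ for $B_1$ and $p=0$ elsewhere. Since all $G_\ell$ vanish, this would give

$$
\mathbb E\sup\mathrm{GAP}\le L^{O(1)}(C/\mu)^L\to0,
$$

a contradiction. It remains to construct the scalar Transformers.

*(a) $\mu=\rho>1$.* Take $T=2$, any allowed $x_0$ and $x$, and $Q=0$, $V=\rho$ in every block. Then $\gamma=c/(2\rho)$.

*(b) $\mu=\rho+\operatorname{sech}^2\kappa$, with $\rho\tanh\kappa>1$.* Take $T=2$. Choose $x<x_0<1$ and $0<\bar z<\min\{x,1-x\}$ with $\rho\tanh(\kappa x(x-\bar z))\ge1$. Then $\rho\beta\ge1$.

Before projection, a block with $Q=\kappa'$ and $V=\rho$ sends $z\pm x$ to $\rho\big(z+x\tanh(\kappa'x(z\pm x))\big)$. Suppose $0<z\le\bar z/(\rho(1+\kappa))$. By continuity, some $\kappa'\in(0,\kappa]$ satisfies

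$$
\tfrac\rho2\big[\tanh(\kappa'x(x+z))+\tanh(\kappa'x(x-z))\big]=1.
$$

Since $\tanh y\le y$ for $y\ge0$, we have $\rho\kappa'x^2\ge1$. The new tokens are $z'\pm x$. By the mean value theorem, $z'=\rho z(1+\kappa'x^2\operatorname{sech}^2\xi)$ for some $\xi\in[0,\kappa]$. Thus $\mu z\le z'\le\bar z$, and no projection is active.

Repeat this step until $z$ exceeds $\bar z/(\rho(1+\kappa))$ or only one block remains. Use $Q=0$ and $V=1$ in the remaining blocks. Both output tokens then equal some

$$
\gamma\ge\min\big\{\bar z/(\rho(1+\kappa)),\ c/(2\mu^2)\big\}.
$$

By symmetry, the negative seed gives $-\gamma$.

*(c) $1<\mu<\rho\kappa$, with $\rho\tanh\kappa>1$.* Choose $x<x_0<1$ with $\rho\tanh(\kappa x^2)\ge1$ and $\rho\kappa x^2>\mu$. For large odd $T$, we have $\rho\beta\ge1$. Use $Q=\kappa$ and $V=\rho$ in every block.

If the CLS token is omitted as a key, a block maps $Z(\hat x,z)$ to $Z(\hat x',z')$, where for $\hat x,z\ge0$

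$$
\hat x'=\min\{1,\rho\hat x\tanh(\kappa\hat x^2)\},\qquad z'=\min\{1,\rho\hat x\tanh(\kappa\hat xz)\}.\tag{E.1}
$$

Starting from $\hat x=x$, this recursion keeps $\hat x\ge x$. The increasing function $z\mapsto\rho x\tanh(\kappa xz)$ has slope greater than $\mu$ at zero. Hence $z'\ge\min\{\mu z,\gamma_0\}$ for a constant $\gamma_0>0$. After $L-1$ steps, $z\ge\min\{c/(2\mu),\gamma_0\}$.

The omitted key has attention weight at most $e^{2\kappa}/T$. Restoring it changes the output of one block by at most $2\rho e^{2\kappa}/T$. By Lemma B.2(ii), each true block is $\rho(1+2\kappa)$-Lipschitz. The true final output therefore differs from that of (E.1) by at most

$$
2\rho Le^{2\kappa}\big(\rho(1+2\kappa)\big)^L/T.\tag{E.2}
$$

Some odd $T$ with $\log T=O(L)$ makes this at most half of the lower bound on $z$. Symmetry again handles the negative seed. This proves part 1.

**Proof of part 2.** With $\rho=1$, (D.1) gives $\log h_\ell\le(\kappa+\kappa^2/2)\cosh^2\kappa$. The quantities $D$ and $\sum_\ell\ell^4\zeta_\ell^2$ are $e^{O(\kappa)}$, because $1/(1-\tanh\kappa)\le e^{2\kappa}$. Remark D.2 therefore gives $\log K(\kappa)=O(\kappa^2e^{2\kappa})$.

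For the converse, fix $\eta\in(0,1/8)$, and put

$$
x_0=1-\eta,\qquad x=1-2\eta,\qquad L=\Big\lfloor\tfrac\eta2e^{2\kappa(1-3\eta)^2}\Big\rfloor,\qquad\tau=2^{-L}.
$$

For large $\kappa$, we have $\beta\ge1-\eta$ for all odd $T\ge3$, and the conditions of Lemma E.3 on $x$, $\tau$ and $N$ hold. Use the scalar Transformer of (c).

While $\hat x\ge1-3\eta$, one step of (E.1) lowers $\hat x$ by at most $2e^{-2\kappa(1-3\eta)^2}$. Hence $\hat x\ge1-3\eta\ge5/8$ throughout. For large $\kappa$, it follows that

$$
z'\ge\tfrac58\tanh(5\kappa z/8)\ge\min\{2z,1/4\},
$$

so the final value of $z$ is at least $c/4$. By (E.2), some odd $T$ with $\log T=O(L\log\kappa)$ gives $\gamma\ge c/8$.

Comparing Lemma E.3 with (3.2), where now $N=4^L$ and $n=N^2$, yields $\eta\lesssim K(\kappa)L^{O(1)}2^{-L}$. Therefore

$$
\log\log K(\kappa)\ge2\kappa(1-3\eta)^2-O_\eta(1).
$$

Letting $\kappa\to\infty$ and then $\eta\to0$ completes the proof. ∎
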